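\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\itl}{\textbf{\texttt{ITL}}}
\newcommand{\spA}{\mathcal{A}}
\newcommand{\spS}{\mathcal{S}}
\newcommand{\spD}{\mathcal{D}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}

\title{Transductive Active Learning without Markov Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Why does greedy information gathering learn all that can be learned about a prediction target?}
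\citet{fewshot} proved that under the decision rule \itl{}, the posterior variance at each target exceeds its irreducible value by at most $C\gamma_n/\sqrt n$, where $\gamma_n$ is the information capacity.
Their proof combines submodularity with the construction of an approximate Markov boundary.
We give a proof in three short steps that needs neither.
It rests on writing the excess variance as a fixed linear combination of posterior covariances, all of which are small in a round of small information gain.
The proof covers arbitrary finite target and sample spaces, and it gives the better rate $\sqrt{\gamma_n/n}$.
\end{abstract}

\section{Introduction}

A learner often has to predict in one place while collecting data in another.
In fine-tuning, for example, the test inputs need not belong to the pool of training examples.
\citet{fewshot} formalize this as \emph{transductive active learning}: an unknown function $f$ is to be predicted on a \emph{target space} $\spA$, but can be queried only on a \emph{sample space} $\spS$.
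Their rule \itl{} (information-based transductive learning) always makes the query that is most informative about the targets.
Their main theorem, proved for $\spS\subseteq\spA$, bounds how fast the variance at a target approaches the variance that would remain if $f$ were known on all of $\spS$.

\paragraph{From information to variance}
The chain rule shows that the information gained per round is small on average.
The difficulty is to turn this into a statement about a target that cannot be queried:
\begin{center}
\emph{If no single query says much about a target,\\ why can many queries together not reduce its variance by much?}
\end{center}
The existing proof constructs an auxiliary multiset of queries that nearly attains the irreducible variance.
It bounds the size of this multiset, splits its information gain by submodularity, and balances size against accuracy.
We answer the question instead by bilinearity of covariance.

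\paragraph{Contributions}
\begin{itemize}
\item We give a short, self-contained proof of Theorem 3.1 of \citet{fewshot}, without their assumption $\spS\subseteq\spA$ and with a constant no larger than theirs (Theorem~\ref{thm:main}). Appendix~\ref{sec:proof-main} contains the whole proof.
\item The same argument gives the rate $\gamma_n/n$ when $\spS\subseteq\spA$ (Corollary~\ref{cor:fast}) and a sharper generalization bound (Corollary~\ref{cor:agnostic}). An example with three points shows that in general the exponent $1/2$ cannot be improved (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Let $\spA$ and $\spS$ be finite and nonempty, and let $f\sim\mathcal{GP}(\mu,k)$ be a Gaussian process with known mean and kernel.
We write $f_x=f(x)$ and $\vf_X=(f_x)_{x\in X}$.
A query at $s\in\spS$ returns $y_s=f_s+\varepsilon_s$, where $\varepsilon_s\sim\mathcal N(0,\rho^2(s))$ with known $\rho^2(s)>0$.
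Points may be queried repeatedly, and the noise of each query is independent of $f$ and of all other noise.
After $n$ rounds, the data are $\spD_n=\{(x_i,y_i)\}_{i\le n}$, and we set
\[
k_n(x,x')\defeq\Cov[f_x,f_{x'}\mid\spD_n],\qquad \sigma_n^2(x)\defeq k_n(x,x).
\]
The variance $\sigma_n^2(x)$ is nonincreasing in $n$.
We also write $\sigma^2\defeq\max_{x\in\spA\cup\spS}k(x,x)$ and $\tilde\sigma^2\defeq\max_{s\in\spS}\,(k(s,s)+\rho^2(s))$.

\paragraph{Background on information theory}
The \emph{information capacity} is
\[
\gamma_n\defeq\max_{X\subseteq\spS,\ |X|\le n}\I(\vf_X;\vy_X),
\]
where $\I$ is mutual information in nats and $X$ ranges over multisets.
We use the chain rule, the data processing inequality, and the formula $\I(u;v)=-\frac12\log(1-c^2)$ for jointly Gaussian scalars $u,v$ with correlation $c$ \citep{cover}.
As $c^2\le-\log(1-c^2)$, this formula gives
\begin{equation}\label{eq:cov-info}
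\Cov[u,v]^2\le 2\,\Var[u]\,\Var[v]\;\I(u;v),
\end{equation}
which also holds trivially if one of the variances is zero.

\paragraph{Background on Gaussian regression}
Projecting $f_x-\mu(x)$ orthogonally onto the span of $\{f_s-\mu(s)\}_{s\in\spS}$ yields weights $\vw(x)\in\mathbb R^{\spS}$ with
\begin{equation}\label{eq:regression}
f_x=\sum_{s\in\spS}w_s(x)\,f_s+r_x,
\end{equation}
where the residual $r_x$ is uncorrelated with $\vf_\spS$, and hence independent of it.
If the weights are not unique, we choose them with least $\ell_1$-norm.
They depend only on the prior, and $\|\vw(x)\|_1\le1$ for $x\in\spS$.
The variance of the residual is the \emph{irreducible uncertainty},
\[
\eta_\spS^2(x)\defeq\Var[f_x\mid\vf_\spS]=\Var[r_x].
\]

\section{Main Results on Transductive Active Learning}

Throughout, the queries are selected by
\begin{equation}
x_{n}\in\operatorname*{arg\,max}_{s\in\spS}\ \I(\vf_\spA;y_s\mid\spD_{n-1}),\tag{\itl}
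\end{equation}
with ties broken arbitrarily.
Gaussian posterior covariances, and therefore these scores, depend on the data only through the queried locations.
We may thus fix the selected sequence $x_1,x_2,\dots$ and treat it as deterministic.

\subsection{Gaussian Process Setting}

\paragraph{Convergence to irreducible uncertainty}
All our upper bounds are expressed through
\[
\nu_n(x)\defeq\tilde\sigma\,\|\vw(x)\|_1\sqrt{2\gamma_n/n}.
\]

\begin{theorem}[Convergence of marginal variance under \itl]\label{thm:main}
In the setting of Section~\ref{sec:prelim}, there is a constant $C$ such that for all $n\ge1$ and all $x\in\spA$,
\begin{equation}\label{eq:main}
\sigma_n^2(x)\ \le\ \eta_\spS^2(x)+\sigma\,\nu_n(x)\ \le\ \underbrace{\eta_\spS^2(x)}_{\text{irreducible}}+\underbrace{C\gamma_n/\sqrt n}_{\text{reducible}}.
\end{equation}
\end{theorem}

The outer inequality is Theorem 3.1 of \citet{fewshot}, with one constant for all rounds and targets.
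The idea is as follows.
In some round $i<n$, the best available information gain is at most $\gamma_n/n$.
By \eqref{eq:cov-info}, all covariances $k_i(x,s)$ with $s\in\spS$ are then small.
By \eqref{eq:regression}, the excess variance in that round is exactly $\sum_s w_s(x)k_i(x,s)$, and later rounds can only decrease it.
Appendix~\ref{sec:proof-main} carries out these three steps.

\paragraph{When is convergence faster?}
The last step of the proof gives a little more.

\begin{corollary}[Faster rates]\label{cor:fast}
For all $n\ge1$ and $x\in\spA$:
\begin{enumerate}
\item[(a)] $\sigma_n(x)\le\eta_\spS(x)+\nu_n(x)$. In particular, $\sigma_n^2(x)\le2\tilde\sigma^2\gamma_n/n$ if $x\in\spA\cap\spS$.
\item[(b)] If $\spS\subseteq\spA$, then $\sigma_n^2(x)\le\eta_\spS^2(x)+\nu_n^2(x)$.
\end{enumerate}
\end{corollary}

So in the setting $\spS\subseteq\spA$ of the original theorem, the reducible variance is $O(\gamma_n/n)$.
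This rate fails for general target spaces.

\begin{proposition}[The exponent $1/2$ is sharp for \itl]\label{prop:lower}
There is an instance with $|\spA|=|\spS|=2$ and a target $a\in\spA$ such that, for all $n\ge1$, we have $\gamma_n\le\log(n+1)$ and $\sigma_n^2(a)\ge\eta_\spS^2(a)+1/\sqrt{n+1}$.
\end{proposition}

On this instance, the first bound in \eqref{eq:main} gives the reducible variance up to a factor $O(\sqrt{\log n})$.
The two results are proved in Appendices~\ref{sec:proof-fast} and~\ref{sec:proof-lower}.

\subsection{Agnostic Setting}

Suppose now that the observations come from a fixed function $f^\star$, and that the Gaussian process serves only to compute the queries, the posterior mean $\mu_n$, and $\sigma_n$.
Call the model \emph{calibrated} with widths $\beta_n(\delta)\ge0$ if, with probability at least $1-\delta$, we have $|f^\star(x)-\mu_n(x)|\le\beta_n(\delta)\sigma_n(x)$ for all $n\ge1$ and $x\in\spA$.
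\citet{abbasi} and \citet{chowdhury} supply such widths when $f^\star$ lies in the reproducing kernel Hilbert space of $k$ and the noise is conditionally sub-Gaussian.
Our bounds on $\sigma_n$ do not involve the observed values, so substituting Theorem~\ref{thm:main} and Corollary~\ref{cor:fast}(a) gives the following.

\begin{corollary}[Generalization error under \itl]\label{cor:agnostic}
If the model is calibrated, then with probability at least $1-\delta$, for all $n\ge1$ and $x\in\spA$,
\[
|f^\star(x)-\mu_n(x)|\le\beta_n(\delta)\Big[\underbrace{\eta_\spS(x)}_{\text{irreducible}}+\underbrace{\min\big\{\sqrt{\sigma\nu_n(x)},\ \nu_n(x)\big\}}_{\text{reducible}}\Big].
\]
\end{corollary}

The first term of the minimum recovers the bound that \citet[Theorem 3.2]{fewshot} derive from calibration.
The second improves its reducible part from $O(\sqrt{\gamma_n}\,n^{-1/4})$ to $O(\sqrt{\gamma_n}\,n^{-1/2})$.

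\section{Related Work}

\paragraph{Transductive active learning}
Selecting data for its information about chosen targets goes back to \citet{mackay}.
The closest work to ours is \citet{fewshot}, whose proof uses an auxiliary theorem and eight lemmas.
We share three ingredients with that paper.
Its Theorem D.1 sums the gains by the chain rule, in the manner of \citet{srinivas}.
Its Lemma D.8 uses the regression \eqref{eq:regression}, much as we do for Corollary~\ref{cor:fast}(b).
Its Appendix E relates \itl{} to correlations, in order to motivate another decision rule.
The difference is that we apply the regression weights to \emph{covariances with the target}, which \itl{} controls directly, whereas they apply them to \emph{variances on $\spS$} under an auxiliary design.
Also, we only need one round with a small gain, so the gains do not have to decrease.

The companion paper \citep{tal} states its main convergence theorem under a submodularity assumption, for \itl{} and a variance-based rule, and discusses weak submodularity as a relaxation.
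It uses the smaller capacity $\gamma_{\spA,\spS}(n)\defeq\max_{X\subseteq\spS,|X|\le n}\I(\vf_\spA;\vy_X)$.
Our proofs apply unchanged to this capacity, so they give the \itl{} case of that theorem without the assumption.
\citet{sift} specialize the guarantee to test-time fine-tuning, and \citet{gao} adapt it to causal experimental design under weak submodularity.
We are not aware of an earlier proof that avoids approximate Markov boundaries.

\paragraph{Greedy approximation}
Our third step adapts a classical device from the analysis of matching pursuit and related algorithms.
There, the squared norm of a residual is bounded by an $\ell_1$-norm of coefficients times the largest inner product of the residual with a dictionary element \citep{devore,barron}.
Here the dictionary is $\{f_s\}_{s\in\spS}$ and the inner products are posterior covariances.

\paragraph{Other work on greedy design}
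\citet{bect} prove consistency of stepwise uncertainty reduction by showing that the best one-step gain tends to zero, and that zero gain leaves no uncertainty.
Our argument is a quantitative version of this scheme for \itl.
\citet{mussmann} bounds the approximation ratio of greedy risk minimization in Bayesian linear regression, which concerns a different rule and a different benchmark.

\section{Limitations}

\paragraph{Dependence on the sample space}
The norm $\|\vw(x)\|_1$ can be large if the kernel matrix on $\spS$ is ill-conditioned, although our constant never exceeds the original one (Appendix~\ref{sec:constants}).
Like the original theorem, ours concerns a finite sample space whose points can be queried repeatedly.

\section{Conclusion and Future Work}

The convergence of \itl{} follows from the chain rule, a bound on covariance by information, and bilinearity of covariance.
A natural next step is to treat infinite sample spaces, where weights of finite $\ell_1$-norm may only approximate the regression \eqref{eq:regression}.

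\appendix
\section*{\LARGE Appendices}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\begin{proof}
Fix $n\ge1$ and $x\in\spA$, and let $\Gamma_i\defeq\max_{s\in\spS}\I(\vf_\spA;y_s\mid\spD_i)$.

\medskip\noindent\emph{Step 1: Some round has a small gain.}
We have
\[
\sum_{i=0}^{n-1}\Gamma_i
\overset{(i)}{=}\sum_{i=0}^{n-1}\I(\vf_\spA;y_{i+1}\mid\vy_{1:i})
\overset{(ii)}{=}\I(\vf_\spA;\vy_{1:n})
\overset{(iii)}{\le}\gamma_n,
\]
where $(i)$ is the definition of \itl; $(ii)$ is the chain rule; and $(iii)$ is data processing, since $\vy_{1:n}$ is independent of $\vf_\spA$ given $f_{x_1},\dots,f_{x_n}$.
We can therefore fix $i<n$ with $\Gamma_i\le\gamma_n/n$.

\medskip\noindent\emph{Step 2: In that round, the covariances are small.}
For every $s\in\spS$,
\[
k_i(x,s)^2
\overset{(i)}{=}\Cov[f_x,y_s\mid\spD_i]^2
\overset{(ii)}{\le}2\sigma_i^2(x)\,\tilde\sigma^2\;\I(f_x;y_s\mid\spD_i)
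\overset{(iii)}{\le}2\sigma_i^2(x)\,\tilde\sigma^2\,\frac{\gamma_n}{n},
\]
where $(i)$ holds because the noise of a new query is independent; $(ii)$ is \eqref{eq:cov-info} under the posterior, with $\Var[y_s\mid\spD_i]\le\tilde\sigma^2$; and $(iii)$ holds because $f_x$ is a coordinate of $\vf_\spA$, so that $\I(f_x;y_s\mid\spD_i)\le\Gamma_i$.

\medskip\noindent\emph{Step 3: The excess variance is a combination of these covariances.}
The residual $r_x$ is independent of the pair $(\vf_\spS,\spD_i)$, because the data are a function of $\vf_\spS$ and the noise.
Hence $\Cov[f_x,r_x\mid\spD_i]=\Var[r_x]=\eta_\spS^2(x)$.
Taking the posterior covariance of both sides of \eqref{eq:regression} with $f_x$, and then using Step~2, gives
\begin{equation}\label{eq:key}
\sigma_i^2(x)-\eta_\spS^2(x)=\sum_{s\in\spS}w_s(x)\,k_i(x,s)\le\sigma_i(x)\,\nu_n(x).
\end{equation}
Since $\sigma_n(x)\le\sigma_i(x)\le\sigma$, the first inequality of \eqref{eq:main} follows.

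If $\gamma_1>0$, then $\gamma_n\ge\gamma_1$ gives $\sqrt{\gamma_n}\le\gamma_n/\sqrt{\gamma_1}$, so the second inequality holds with
\begin{equation}\label{eq:C}
C=\sigma\tilde\sigma\sqrt{2/\gamma_1}\;\max_{x\in\spA}\|\vw(x)\|_1.
\end{equation}
If $\gamma_1=0$, then $\gamma_n=0$ for all $n$, and $C=0$ works.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fast}}\label{sec:proof-fast}

\begin{proof}
(a) Take $i$ as in \eqref{eq:key}. If $\sigma_i(x)=0$, there is nothing to prove.
Otherwise, dividing \eqref{eq:key} by $\sigma_i(x)+\eta_\spS(x)$ gives $\sigma_i(x)-\eta_\spS(x)\le\nu_n(x)$, and $\sigma_n(x)\le\sigma_i(x)$.
For $x\in\spA\cap\spS$, use $\eta_\spS(x)=0$ and $\|\vw(x)\|_1\le1$.

(b) We have
\[
\sigma_n^2(x)-\eta_\spS^2(x)
\overset{(i)}{=}\Var\Big[\sum_{s\in\spS}w_s(x)f_s\Bigm|\spD_n\Big]
\overset{(ii)}{\le}\Big(\sum_{s\in\spS}|w_s(x)|\,\sigma_n(s)\Big)^2
\overset{(iii)}{\le}\nu_n^2(x),
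\]
where $(i)$ uses \eqref{eq:regression} and the independence of $r_x$ from $(\vf_\spS,\spD_n)$; $(ii)$ is the triangle inequality for standard deviations; and $(iii)$ is part (a) at each $s\in\spS\subseteq\spA$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:proof-lower}

\begin{proof}
Let $\spS=\{s,t\}$, $\spA=\{s,a\}$, and $\rho\equiv1$.
Let $f_s,f_t,\xi$ be independent standard Gaussians and put $f_a=f_t+\xi$, so that $\eta_\spS^2(a)=1$.
Making $p$ queries at $s$ and $q$ queries at $t$ gives information $\frac12\log(p+1)+\frac12\log(q+1)$ about $\vf_\spS$.
Thus $\gamma_n\le\log(n+1)$.

After these queries, $f_s$ has variance $\frac1{p+1}$, $f_a$ has variance $1+\frac1{q+1}$, and $f_s$ is still independent of $(f_t,f_a)$.
The \itl{} scores of $s$ and $t$ are therefore
\[
\frac12\log\Big(1+\frac1{p+1}\Big)
\qquad\text{and}\qquad
\frac12\log\frac{1+\frac1{q+1}}{1+\frac1{q+2}}=\frac12\log\Big(1+\frac1{(q+1)(q+3)}\Big).
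\]
So $t$ can be selected next only if $(q+1)(q+3)\le p+1$.

Let $m$ be the number of queries at $t$ in the first $n$ rounds.
If $m\ge1$, the last of them was made with $q=m-1$ and $p\le n-1$, so $m(m+2)\le n$.
This also holds if $m=0$.
Hence $(m+1)^2\le n+1$, and $\sigma_n^2(a)-\eta_\spS^2(a)=\frac1{m+1}\ge\frac1{\sqrt{n+1}}$.
\end{proof}

\section{Comparison of Constants}\label{sec:constants}

Let $\lambda$ be the smallest eigenvalue of $\Var[\vf_\spS]$.
The proof of \citet[Appendix D.3]{fewshot} requires $\lambda>0$ and gives the constant $2\sigma^2+2\tilde\sigma^2(|\spS|\sigma^2/\lambda)^2$.
There, $\sigma^2$ and $\tilde\sigma^2$ are maxima over the whole domain, so they are at least as large as ours.

When $\lambda>0$, \eqref{eq:regression} gives $\lambda\|\vw(x)\|_2^2\le\Var[\sum_s w_s(x)f_s]\le\sigma^2$, and hence $\|\vw(x)\|_1\le\sigma\sqrt{|\spS|/\lambda}$.
Applying \eqref{eq:cov-info} to $f_s$ and $y_s$ for any $s\in\spS$ gives $2\gamma_1\ge k(s,s)/\tilde\sigma^2\ge\lambda/\tilde\sigma^2$.
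The constant \eqref{eq:C} therefore satisfies
\[
C\le2\tilde\sigma^2\sqrt{|\spS|}\;\sigma^2/\lambda.
\]
Since $\lambda\le\sigma^2$, this is at most their constant.

\end{document}
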